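# The Limits of Sparse Stochastic Gradients in Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

SADAGRAD (Chen et al., 2018) aims to turn sparse stochastic gradients into faster convergence for (weakly) strongly convex problems. Its motivating cases are power-law features and nearly separable data. We determine, up to absolute constants, how much any algorithm can gain in these cases. Suppose the objective has second-order growth with known modulus $\lambda$. Suppose also that each stochastic subgradient has at most $k$ nonzero entries, bounded by $\gamma$, and that entry $i$ is nonzero with probability at most $p_i$, where $p_1\ge\dots\ge p_d$ and $\sum_i p_i\le k$. For separable problems, the minimax error after $T$ queries is of order
$$\frac{\gamma^2}{\lambda T^2}\sum_{i=1}^d\min\{(Tp_i)^2,\ Tp_i,\ i,\ k\}.$$
This is a special case of a formula that covers every level of non-separability. For $p_i=i^{-2}$ and $d\ge T$, the rate is $1/T$ in general, $T^{-4/3}$ for separable problems, and $T^{-3/2}$ if in addition $k$ is bounded. The lower bound holds for support vector machines with example-dependent margins. The matching algorithm is optimal in the number of queries, but its iterations are expensive. We also show that the stopping rule of SADAGRAD can miss the target accuracy once its step size parameter is at least $104/\sqrt d$.

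## 1. Introduction

ADAGRAD (Duchi et al., 2011) gives each feature its own step size, which makes it attractive for sparse data. Chen et al. (2018) restart it at data-dependent times to obtain SADAGRAD, a method for stochastic strongly convex optimization. They describe two ways in which it could benefit from sparse gradients.

The first concerns rare features. If feature $i$ occurs with probability of order $i^{-\beta}$ for some $\beta\ge2$, their iteration complexity is $O(\log^2 d/\epsilon)$. The second concerns separable or nearly separable data, where most examples have zero gradient near the optimum. If the cumulative gradient norms then grow like $t^\alpha$ with $\alpha<1/2$, their complexity is $O(d\,\epsilon^{-1/(2-2\alpha)})$.

The exponent $\alpha$ describes a trajectory, and its value is assumed. These bounds therefore leave open which rates the data themselves permit. In particular, can a rate be faster than $1/T$ and also free of the dimension? We answer this question for the problem
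$$\min_{\mathbf w\in\Omega}F(\mathbf w)\triangleq f(\mathbf w)+\phi(\mathbf w).\tag{1}$$
Here $\Omega\subseteq\mathbb R^d$ is closed and convex, and $f,\phi$ are finite, lower semi-continuous and convex on $\Omega$. The regularizer $\phi\ge0$ is known and vanishes at a known point $\mathbf w^\circ\in\Omega$. The choice $\phi=0$ is allowed. A query at $\mathbf w\in\Omega$ returns a fresh random vector $\mathbf g(\mathbf w)$ with $\mathrm E[\mathbf g(\mathbf w)]\in\partial f(\mathbf w)$. As in Chen et al. (2018), the optimal set $\Omega_*$ is nonempty and
$$\frac\lambda2\,\mathrm{dist}(\mathbf w,\Omega_*)^2\le F(\mathbf w)-F_*\qquad\text{for all }\mathbf w\in\Omega.\tag{2}$$

Our contributions are as follows.

- We prove a lower bound for all algorithms. It depends on the feature frequencies, the sparsity $k$ of each gradient, and a parameter $\zeta$ that measures non-separability (Theorem 1).
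- We match it up to an absolute constant when these parameters and $\lambda$ are known (Theorem 2). The main tool is a regret bound of ADAGRAD type in which the contribution of each feature is capped (Proposition 1).
- We obtain the exact exponents for power-law features (Corollary 1 and Table 1). For separable problems, they are attained without knowing the frequencies.
- We show that SADAGRAD can run for $\Omega(1/\epsilon)$ iterations on a separable problem, and that it can also stop too early (Section 6).

*Table 1. Minimax error in units of $\gamma^2/\lambda$, for $p_i=i^{-2}$, $d\ge T$ and $\zeta\le\gamma$.*

| | separable | non-separability $\zeta$ | no separability assumption |
|---|---|---|---|
| $k=d$ | $T^{-4/3}$ | $T^{-4/3}+(\zeta/\gamma)^{1/2}/T$ | $1/T$ |
| fixed $k\ge2$ | $T^{-3/2}$ | $T^{-3/2}+(\zeta/\gamma)^{2/3}/T$ | $1/T$ |

## 2. Related Work

For gradients of Euclidean norm at most $G$, the optimal rate under (2) is $G^2/(\lambda T)$ (Hazan & Kale, 2011; Agarwal et al., 2012). Duchi et al. (2013) found minimax rates in terms of feature frequencies for convex problems on a box, without growth or separability assumptions. Faster rates under low noise are known for smooth losses (Srebro et al., 2010). We assume no smoothness. Our lower bound uses Assouad's method, as Duchi et al. (2013) do, together with the unseen-example argument of Ehrenfeucht et al. (1989).

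The work closest to our upper bound concerns cutting planes with low regret (Gollapudi et al., 2021). In that problem every instantaneous regret is nonnegative, as it is for separable data. Cai et al. (2026) obtained regret $O(d)$ independently of the horizon. The optimal order $\sqrt d$ was reached by Sakaue (2026a) for inverse linear optimization, and by Gupta et al. (2026) and Zhou (2026) for the cutting-plane game. For unit gradients and radius $R$, Sakaue (2026b) proved regret $O(R\sqrt d+d^{1/4}\sqrt{RN})$, where $N$ is the sum of the negative parts of the instantaneous regrets. That algorithm does not need to know $N$.

The dense case of our upper bound is what one expects from restarting these methods, and we claim no novelty for it. The bounds just quoted depend on the ambient dimension, however, and do not improve on gradient descent when $d\ge T$. Discarding rare features does not close the gap. For $p_i=i^{-2}$ and $k=d$, keeping $m$ features and treating them as dense leads to the trade-off $m^2/T^2+m^{-3}$. Its minimum is of order $T^{-6/5}$, whereas the true rate is $T^{-4/3}$. Our method uses cuts on frequent features and gradient steps on the others, within one potential.

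The proofs are self-contained, but they borrow several ideas. Smoothing a conjugate by Gaussian noise is the view of perturbed leaders taken by Abernethy et al. (2014), and our query point resembles the functional Steiner point of Sellke (2020). Cai et al. (2026) use a negative trace power to avoid a logarithm of the horizon. Doubling the stage length follows Hazan & Kale (2011). For recent work on trajectory-dependent stopping rules, see Aolaritei et al. (2026).

## 3. Preliminaries and SADAGRAD

We write $\|\cdot\|$ for the Euclidean norm and $[x]_-=\max\{-x,0\}$. The vector $g_{1:t,i}$ collects the $i$-th entries of $\mathbf g_1,\dots,\mathbf g_t$. Fix $\gamma,\lambda>0$ and $\zeta\ge0$. Fix frequencies $1\ge p_1\ge\dots\ge p_d>0$ and an integer $k$ with $\sum_ip_i\le k\le d$.

**Assumption 1.** For every $\mathbf w\in\Omega$ and $\mathbf u\in\Omega_*$:

(a) almost surely, $\|\mathbf g(\mathbf w)\|_\infty\le\gamma$ and $\mathbf g(\mathbf w)$ has at most $k$ nonzero entries;

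(b) $\Pr(g_i(\mathbf w)\ne0)\le p_i$ for every $i$;

(c) $\mathrm E\big[[\mathbf g(\mathbf w)^\top(\mathbf w-\mathbf u)]_-\big]\le\zeta\|\mathbf w-\mathbf u\|$.

**Remark:** If $\mathbf g(\mathbf w)$ is a subgradient of a sampled convex loss $f(\cdot;\xi)$, then $\mathbf g(\mathbf w)^\top(\mathbf w-\mathbf u)\ge f(\mathbf w;\xi)-f(\mathbf u;\xi)$. So if each optimal point minimizes all but a fraction $\nu$ of the losses, (c) holds with $\zeta=\nu\gamma\sqrt k$. We call the case $\zeta=0$ *separable*. It includes the support vector machine (SVM) discussed by Chen et al. (2018), whose solution has zero hinge loss. At the other extreme, (a) and (b) always imply (c) with $\zeta=\gamma\|\mathbf p\|$.

Let $\mathcal R_T$ be the infimum, over randomized algorithms making at most $T$ queries, of the worst value of $\mathrm E[F(\widehat{\mathbf w})-F_*]$ under (2) and Assumption 1. The algorithm is given $\Omega$, $\phi$, $\mathbf w^\circ$ and the parameters above. We will show that $\mathcal R_T$ has the order of
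$$\mathcal E_T=\frac1\lambda\inf_{0<\kappa\le1}\Big\{\kappa^2\zeta^2+\frac{\gamma^2V_\kappa}{T^2}\Big\},\qquad V_\kappa=\sum_{i=1}^d\min\Big\{(Tp_i)^2,\ Tp_i,\ \frac{\min(i,k)}{\kappa^2}\Big\}.\tag{3}$$

We recall SADAGRAD for $\phi=0$. It takes a parameter $\theta>0$ and a bound $\epsilon_0$ on the initial error. It runs stages $j=1,\dots,\lceil\log_2(\epsilon_0/\epsilon)\rceil$ with $\epsilon_j=2^{-j}\epsilon_0$. A stage starts at the previous output, denoted $\mathbf w_1$, and sets
$$\mathbf w_{t+1}=\arg\min_{\mathbf w\in\Omega}\ \theta\sqrt{\epsilon_j/\lambda}\;\mathbf w^\top\sum_{\tau\le t}\mathbf g_\tau+\frac12\sum_i(\gamma+\|g_{1:t,i}\|)(w_i-w_{1,i})^2.$$
It returns the average iterate at the first $t$ for which
$$t\ge\frac2{\sqrt{\lambda\epsilon_j}}\max\Big\{\frac{2(\gamma+\max_i\|g_{1:t,i}\|)}\theta,\ \theta\sum_i\|g_{1:t,i}\|\Big\}.\tag{4}$$

## 4. A Lower Bound for All Algorithms

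The hard instances are hinge loss problems. Take pairwise orthogonal nonzero vectors $\mathbf a_j$, probabilities $q_j>0$ with $\sum_jq_j\le1$, biases $\delta_j\in(0,1]$ and unknown signs $\sigma_j$. With probability $q_j$, the example is $(\mathbf a_j,y)$, where $y\in\{\pm1\}$ has mean $\delta_j\sigma_j$. Its loss is
$$\max\{0,\ c_j-y\,\mathbf a_j^\top\mathbf w\},\qquad c_j=q_j\|\mathbf a_j\|^2/\lambda.\tag{5}$$
With the remaining probability, the example is empty and its loss is zero. The oracle returns $-y\mathbf a_j$ if the sampled loss is positive, and $\mathbf 0$ otherwise. We consider two versions:

- *regularized:* $\Omega=\mathbb R^d$ and $\phi(\mathbf w)=\frac\lambda2\|\mathbf w\|^2$;
- *constrained:* $\phi=0$ and $\Omega=\{\mathbf w\in\mathrm{span}\{\mathbf a_j\}:|\mathbf a_j^\top\mathbf w|\le\delta_jc_j\text{ for all }j\}$.

**Theorem 1.** *For all parameters as in Section 3 and all $T\ge1$, we have $\mathcal R_T\ge2^{-16}\mathcal E_T$. The bound holds for either version of (5), even if the algorithm sees $T$ complete examples.*

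**Remark:** The instances depend on $T$. To see where the term $\min(i,k)$ comes from, take $b\le k$ features with frequencies at least $b/T$. They can occur together in $b$ orthogonal sign patterns, each with probability about $1/T$. A constant fraction of the patterns is never observed, and each such pattern costs about $b\gamma^2/(\lambda T^2)$. The error thus comes from unseen combinations of features, even when each feature has been seen many times.

All proofs are in the supplement.

## 5. A Matching Method (CAPGRAD)

The method maintains a 1-strongly convex model $L$, finite exactly on $\Omega$. It also maintains a set $H$ of frequent features, which we call the *head*. Let $L^*$ be the convex conjugate of $L$. For a positive definite matrix $\Sigma$ indexed by $H$, let $Y_\Sigma\in\mathbb R^d$ have law $N(0,\Sigma)$ on $H$ and vanish elsewhere. Given a scale $\rho>0$ and a stage length $n$, define
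$$\Phi_{H,\rho}(L)=\min_{\Sigma\succ0}\Big\{\mathrm E[L^*(Y_\Sigma)]+\frac{\rho^4}2\mathrm{tr}\,\Sigma^{-1}+\frac1{2n}\mathrm{tr}\,\Sigma\Big\},\qquad \mathbf w_{H,\rho}(L)=\mathrm E[\nabla L^*(Y_\Sigma)].\tag{6}$$
The second formula uses the minimizing $\Sigma$. For $H=\emptyset$, these quantities are $L^*(0)$ and $\arg\min L$.

---

**Algorithm 1** STAGE$(\mathbf w_0,\eta,n,\kappa,\mathcal D)$

1. **Initialize:** $L(\mathbf u)=\frac12\|\mathbf u-\mathbf w_0\|^2$ on $\Omega$, and $z_1=\dots=z_d=0$
2. **for** $t=1,\dots,n$ **do**
3. &emsp;Let $\ell$ be the least of $1,2,4,\dots$ such that $\ell\ge k$ or $|\{i:z_i>\ell\}|\le\ell$
4. &emsp;Set $H=\{i:z_i>\ell\}$ and $\rho=432\,\eta\gamma\sqrt\ell/\kappa$
5. &emsp;Draw $\xi_t\sim\mathrm{Exp}(1)$ and set $L\leftarrow L+\eta\xi_t\phi$
6. &emsp;Query $\mathbf w_t=\mathbf w_{H,\rho}(L)$, and let $\mathbf g_t$ be the answer with the entries in $\mathcal D$ set to zero
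7. &emsp;With $x_t(\mathbf u)=\mathbf g_t^\top(\mathbf w_t-\mathbf u)$, set $L\leftarrow L-\eta x_t+\eta\kappa[x_t]_-$
8. &emsp;Set $z_i\leftarrow z_i+\kappa^2g_{t,i}^2/\gamma^2$ for all $i$
9. **end for**
10. **Output:** $\frac1n\sum_{t=1}^n\mathbf w_t$

---

The term $\kappa[x_t]_-$ penalizes points on the wrong side of the new cut. Its effect on the potential pays for the head part of each gradient step. A feature therefore stops being charged for its gradients while it is in the head.

**Proposition 1.** *Let $\phi=0$, $\mathbf w_0\in\Omega$, $\eta>0$ and $0<\kappa\le1$. For any adaptively chosen $k$-sparse vectors with $\|\mathbf g_t\|_\infty\le\gamma$, and any $\mathbf u\in\Omega$, Algorithm 1 satisfies*
$$\sum_{t=1}^nx_t(\mathbf u)\le\frac{\|\mathbf u-\mathbf w_0\|^2}{2\eta}+\kappa\sum_{t=1}^n[x_t(\mathbf u)]_-+C_0\,\eta W,$$
*where $C_0=6\cdot10^6$ and*
$$W=\sum_{i=1}^d\min\Big\{\|g_{1:n,i}\|^2,\ \frac{\gamma^2\min(i,k)}{\kappa^2}\Big\}.$$

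**Remark:** Gradient descent has $\sum_i\|g_{1:n,i}\|^2$ in place of $W$, with no term in $\kappa$. Algorithm 1 does not use the order of the features, so the bound holds for the best order in hindsight.

---

**Algorithm 2** CAPGRAD$(T,\kappa,\mathcal D)$

1. **Initialize:** $\widehat{\mathbf w}=\mathbf w^\circ$
2. **for** $j=0,\dots,\lfloor\log_2(T+1)\rfloor-1$ **do**
3. &emsp;$\widehat{\mathbf w}\leftarrow$ STAGE$(\widehat{\mathbf w},\,16/(\lambda2^j),\,2^j,\,\kappa,\,\mathcal D)$
4. **end for**
5. **Output:** $\widehat{\mathbf w}$

---

**Theorem 2.** *Suppose (2) and Assumption 1 hold. For any $\kappa\in(0,1]$ and $\mathcal D\subseteq\{1,\dots,d\}$, Algorithm 2 makes at most $T$ queries and satisfies $\mathrm E[F(\widehat{\mathbf w})-F_*]\le CB^2/(\lambda T^2)$. Here $C$ is an absolute constant and*
$$B^2=\kappa^2\zeta^2T^2+\gamma^2\sum_{i\in\mathcal D}(Tp_i)^2+\gamma^2\sum_{i\notin\mathcal D}\min\Big\{Tp_i,\ \frac{\min(i,k)}{\kappa^2}\Big\}.$$
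*Taking $\mathcal D=\{i:Tp_i<1\}$ and optimizing $\kappa$ gives $\mathcal R_T\le C\mathcal E_T$.*

**Remark:** This is a statement about oracle complexity. Each iteration solves the convex program (6), and we have not optimized the constants. The random weight in line 5 lets us evaluate $f$ and $\phi$ at the same points. This avoids the one-step shift that complicates the proximal analysis of Chen et al. (2018).

Theorems 1 and 2 give $\mathcal R_T\asymp\mathcal E_T$. We examine three cases.

First, suppose nothing is assumed about separability, so that $\zeta=\gamma\|\mathbf p\|$. Since $\kappa^2p_i^2+(\kappa T)^{-2}\ge2p_i/T$, formula (3) gives
$$\mathcal R_T\asymp\frac{\gamma^2}\lambda\sum_i\min\{p_i^2,\ p_i/T\}.$$
A single feature of constant frequency then forces an error of order at least $1/T$.

Second, suppose the gradients are dense, with $p_i=1$, $k=d$ and $G^2=d\gamma^2$. Then
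$$\mathcal R_T\asymp\frac1\lambda\min\Big\{\frac{G^2}T,\ \frac{dG^2}{T^2}+\frac{\sqrt d\,G\zeta}T\Big\}.$$
Separability alone is of no help until $T$ exceeds $d$.

Third, the two properties together give dimension-free rates faster than $1/T$.

**Corollary 1.** *Let $p_i=i^{-\beta}$ with $\beta>1$, and let $d\ge T$ and $\zeta\le\gamma$. Put $s=\frac{\beta-1}{\beta+1}$ if $k=d$, and $s=\frac{\beta-1}\beta$ if $k\ge\sum_ip_i$ is fixed. Then*
$$\mathcal R_T\asymp\frac{\gamma^2}\lambda\Big(\frac1{T^{1+s}}+\frac{(\zeta/\gamma)^{2s/(1+s)}}T\Big).$$
*The constants depend on $\beta$, and in the second case also on $k$. For $\zeta=0$, the rate is attained with $\kappa=1$ and $\mathcal D=\emptyset$, which requires no knowledge of $\mathbf p$.*

**Remark:** For separable problems this is the rate $T^{-2(1-\alpha)}$ considered by Chen et al. (2018), with $\alpha=1/(\beta+1)$ in the first case and $\alpha=1/(2\beta)$ in the second. No algorithm attains the rate of a smaller $\alpha$ uniformly in the dimension.

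## 6. Two Examples for SADAGRAD

Separability does not by itself slow the growth of the cumulative gradient.

**Proposition 2.** *Let $\Omega$ be the unit ball in dimension $d\ge2$, and let $F(\mathbf w)=\max\{0,1-w_1\}$ with exact gradients. This problem is separable, with $\gamma=\lambda=1$. When started at $\mathbf e_2$, SADAGRAD runs for at least $8/\epsilon$ iterations, for every $\theta>0$ and $0<\epsilon<1$.*

A run of zero gradients is also insufficient evidence of optimality.

**Proposition 3.** *Let $0<\epsilon\le d\gamma^2/(1152\lambda)$. There are two separable problems on a common domain, satisfying (2) with $\phi=0$, $\|\mathbf g\|_\infty\le\gamma$ and $F(\mathbf 0)-F_*=8\epsilon$, that have the following property. Suppose an algorithm that receives only zero gradients stops within $\gamma\sqrt{d/(32\lambda\epsilon)}$ queries with probability at least $1/2$. Then its expected error is at least $2\epsilon$ on one of the two problems. This applies to SADAGRAD started at $\mathbf 0$ with $\epsilon_0=8\epsilon$, whenever $\theta\ge104/\sqrt d$.*

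**Remark:** Theorem 1 of Chen et al. (2018) asserts expected error at most $\epsilon$ for every $\theta>0$, so it does not hold as stated. Proposition 3 does not conflict with Corollary 1, which concerns a fixed budget. Turning that rate into a stopping rule requires prior information about the frequencies.

## 7. Conclusion

We have determined the minimax error of stochastic convex optimization under second-order growth as a function of feature frequencies, gradient sparsity and non-separability. For power-law features, separable data permit dimension-free rates strictly between $1/T$ and $1/T^2$. The exponent depends on how many features may occur together. It remains open whether these rates can be reached at a per-iteration cost close to that of ADAGRAD, and whether (3) can be attained without knowing $\zeta$ and $\mathbf p$.

# Supplement

## A. Proof of Theorem 1

For the family (5), put $A=\sum_jq_j^2\delta_j^2\|\mathbf a_j\|^2$.

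**Lemma 1.** *Both versions of (5) satisfy (2). They satisfy Assumption 1(c) with $\zeta^2=\sum_jq_j^2\|\mathbf a_j\|^2$, and with $\zeta=0$ if all $\delta_j=1$. If $Tq_j\delta_j^2\le1/4$ for all $j$, then every estimator based on $T$ examples has expected error at least $A/(8\lambda)$ for some $\sigma$.*

*Proof.* Let $\mathbf w_\sigma=\lambda^{-1}\sum_jq_j\delta_j\sigma_j\mathbf a_j$, so that $\mathbf a_j^\top\mathbf w_\sigma=\delta_j\sigma_jc_j$. We claim that
$$F(\mathbf w)-F(\mathbf w_\sigma)\ge\tfrac\lambda2\|\mathbf w-\mathbf w_\sigma\|^2.\tag{7}$$
In the regularized version, dropping the maximum in (5) gives
$$F(\mathbf w)\ge\sum_jq_jc_j-\lambda\mathbf w_\sigma^\top\mathbf w+\tfrac\lambda2\|\mathbf w\|^2,$$
with equality at $\mathbf w_\sigma$. This proves (7). In the constrained version the losses are linear on $\Omega$. With $r_j=\delta_jc_j-\sigma_j\mathbf a_j^\top\mathbf w\in[0,2\delta_jc_j]$,
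$$\frac\lambda2\|\mathbf w-\mathbf w_\sigma\|^2=\sum_j\frac{\lambda r_j^2}{2\|\mathbf a_j\|^2}\le\sum_jq_j\delta_jr_j=F(\mathbf w)-F(\mathbf w_\sigma).$$

For any $\mathbf v$, orthogonality and the Cauchy–Schwarz inequality give
$$\mathrm E|\mathbf g^\top\mathbf v|\le\sum_jq_j|\mathbf a_j^\top\mathbf v|\le\Big(\sum_jq_j^2\|\mathbf a_j\|^2\Big)^{1/2}\|\mathbf v\|.$$
If all $\delta_j=1$, every loss vanishes at $\mathbf w_\sigma$. This proves both claims about (c).

Draw $\sigma$ uniformly. The data $\Omega$, $\phi$ and $\mathbf w^\circ=\mathbf 0$ do not depend on it. Fix all signs except $\sigma_j$, and let $P_\pm$ be the two laws of the sample. Their Hellinger affinity is
$$\Big(1-q_j+q_j\sqrt{1-\delta_j^2}\Big)^T\ge(1-q_j\delta_j^2)^T\ge\tfrac34.$$
By Cauchy–Schwarz, $\sum\min(P_+,P_-)\ge\frac12(3/4)^2\ge\frac14$.

The coordinate of $\mathbf w_\sigma$ along $\mathbf a_j/\|\mathbf a_j\|$ is $\sigma_j\mu_j$, where $\mu_j=q_j\delta_j\|\mathbf a_j\|/\lambda$. Every real $x$ satisfies $\frac12[(x-\mu_j)^2+(x+\mu_j)^2]\ge\mu_j^2$. The mean squared error in this coordinate is therefore at least $\mu_j^2/4$. Summing over $j$ and applying (7) finishes the proof. ∎

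**Lemma 2.** *For every $\kappa\in(0,1]$ there is a family (5) satisfying Assumption 1(a,b), with $\delta_j\ge\kappa$ and $Tq_j\delta_j^2\le1/4$ for all $j$, and with $A=2^{-12}\gamma^2V_\kappa/T^2$.*

*Proof.* Write $\omega(x)=\min\{x^2,x\}$.

*Grouping the features.* Let $m$ be the largest integer in $[1,k]$ with $\kappa^2Tp_m\ge m$, or $m=1$ if there is none. Every $i$ satisfies $\min\{\kappa^2Tp_i,i,k\}<m+1\le2m$, since otherwise $m+1$ would qualify. With $p_i'=\min\{p_i,m/(\kappa^2T)\}$, it follows that $V_\kappa\le2\sum_i\omega(Tp_i')$.

Round each $p_i'$ down to a power of two, and group the features by the rounded value. For a nonempty group with value $\pi$, let $N$ be its size and put
$$\nu=T\pi\le m/\kappa^2,\qquad\mu=\lceil\kappa^2\nu\rceil\le m\le k.$$
Then $V_\kappa\le8\sum N\omega(\nu)$, where the sum is over groups.

Call a group *large* if $N\ge\mu$. Any other group has $N<\kappa^2\nu$. Such groups contribute at most $\sum\kappa^2\nu^2\le\frac43m^2/\kappa^2$ to the sum. If one of them exists, then $m\ge2$, so features $1,\dots,m$ all have $Tp_i'=m/\kappa^2$. They lie in one large group, which contributes at least $m^2/(2\kappa^2)$. Large groups thus carry at least a quarter of the sum, and
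$$\sum_{\text{large}}N\omega(\nu)\ge V_\kappa/32.\tag{8}$$

*Choosing the examples.* In each large group, let $b$ be the largest power of two not exceeding $\min(N,k)$. Form $\lfloor N/b\rfloor$ disjoint blocks of $b$ features. They cover at least half of the group, and there are at most $1+2N/k$ of them. On each block, place $r=\min(b,\mu)\ge\mu/2$ rows of a $b\times b$ Hadamard matrix, multiplied by $\gamma$. These are the vectors $\mathbf a_j$. Give each of them
$$q=\frac\pi{4\mu},\qquad\delta^2=\min\{1,\mu/\nu\}.$$

The vectors are orthogonal and $k$-sparse. Also $\delta\ge\kappa$ and $Tq\delta^2\le1/4$. Each block has total probability at most $\pi/4$, which gives Assumption 1(b). Using $\sum_ip_i\le k$, we also get
$$\sum_jq_j\le\tfrac14\sum_{\text{groups}}\pi(1+2N/k)\le\tfrac14(2+2)=1.$$

*Computing $A$.* One block contributes $\gamma^2rb\,\omega(\nu/\mu)/16$ to $T^2A$. We have $\mu\,\omega(\nu/\mu)\ge\omega(\nu)/2$. This is trivial for $\mu=1$, and for $\mu\ge2$ it follows from $\nu/\mu\ge1/2$. So a block contributes at least $\gamma^2b\,\omega(\nu)/64$, and a large group at least $\gamma^2N\omega(\nu)/128$. By (8), $T^2A\ge2^{-12}\gamma^2V_\kappa$. Scaling all $q_j$ down by a common factor gives equality and preserves the other properties. ∎

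*Proof of Theorem 1.* If $\zeta^2\le\gamma^2V_1/T^2$, apply Lemma 2 with $\kappa=1$. Then all $\delta_j=1$, so the family is separable.

Otherwise, since $V_\kappa\ge V_1>0$ is continuous in $\kappa$, some $\kappa\in(0,1)$ satisfies $\kappa^2\zeta^2=\gamma^2V_\kappa/T^2$. The family for this $\kappa$ has $\sum_jq_j^2\|\mathbf a_j\|^2\le A/\kappa^2\le\zeta^2$.

In both cases Assumption 1 holds and $\lambda\mathcal E_T\le2\gamma^2V_\kappa/T^2$. Lemma 1 gives $\mathcal R_T\ge A/(8\lambda)\ge2^{-16}\mathcal E_T$. ∎

## B. The Potential

Throughout, $L$ is lower semi-continuous, 1-strongly convex and finite exactly on $\Omega$. Algorithm 1 preserves these properties. The conjugate $L^*$ is then convex and 1-smooth, and its gradient takes values in $\Omega$. The gradient is also co-coercive:
$$(\mathbf y-\mathbf y')^\top(\nabla L^*(\mathbf y)-\nabla L^*(\mathbf y'))\ge\|\nabla L^*(\mathbf y)-\nabla L^*(\mathbf y')\|^2.\tag{9}$$
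We omit the subscripts $H,\rho$ when they are fixed.

**Lemma 3.** *The minimum in (6) is attained at a unique $\Sigma$, and $\mathbf w(L)\in\Omega$. Moreover:*

*(i) $\frac12\|\mathbf u-\mathbf w(L)\|^2\le L(\mathbf u)+\Phi(L)$ for all $\mathbf u\in\Omega$.*

*(ii) $L^*(0)\le\Phi_{H,\rho}(L)$, and $\Phi_{H\cup\{i\},\rho}(L)\le\Phi_{H,\rho}(L)+\frac32\rho^2$.*

*(iii) $\rho^4\Sigma^{-2}=J+I/n$, where $J$ is the Hessian at $\mathbf 0$ of $\mathbf y\mapsto\mathrm E[L^*(Y_\Sigma+\mathbf y)]$ on $\mathbb R^H$.*

*Proof.* Jensen's inequality gives $\mathrm E[L^*(Y_\Sigma)]\ge L^*(0)$. This proves the first part of (ii). It also shows that the objective in (6) has compact sublevel sets in the positive definite cone. The objective is strictly convex in $\Sigma^{1/2}$, so its minimizer is unique. The point $\mathbf w(L)$ is an average of points of $\Omega$.

Strong convexity gives $\frac12\|\mathbf u-\nabla L^*(\mathbf y)\|^2\le L(\mathbf u)-\mathbf y^\top\mathbf u+L^*(\mathbf y)$. Averaging over $\mathbf y=Y_\Sigma$ and using Jensen's inequality proves (i).

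For the second part of (ii), extend $\Sigma$ by an independent coordinate of variance $\rho^2$. Each of the three terms in (6) grows by at most $\rho^2/2$.

By the heat equation for the Gaussian density, the gradient of $\mathrm E[L^*(Y_\Sigma)]$ in $\Sigma$ is $J/2$. We may differentiate under the integral because $L^*$ grows at most quadratically. Statement (iii) is then the first-order optimality condition. ∎

The next lemma is the main step. It shows that the head part of a gradient costs almost nothing.

**Lemma 4.** *Let $\mathbf g=\mathbf h+\mathbf e$, where $\mathbf h$ is supported on $H$ and $432\|\mathbf h\|\le\kappa\rho$ with $0<\kappa\le1$. Put $\mathbf w=\mathbf w(L)$, $x(\mathbf u)=\mathbf g^\top(\mathbf w-\mathbf u)$ and $L_+=L-x+\kappa[x]_-$. Then*
$$\Phi(L_+)\le\Phi(L)+16\|\mathbf e\|^2+4\|\mathbf h\|^2/n.$$

*Proof.* Let $\Sigma$ be optimal for $L$, and put $Y=Y_\Sigma$ and $\mathbf v=4\mathbf h$. Define
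$$X(\mathbf y)=\mathbf g^\top(\mathbf w-\nabla L^*(\mathbf y)),\qquad D_{\mathbf y}(\mathbf z)=L^*(\mathbf y-\mathbf z)-L^*(\mathbf y)+\mathbf z^\top\nabla L^*(\mathbf y).$$
The function $D_{\mathbf y}$ is convex, and $0\le D_{\mathbf y}(\mathbf z)\le\frac12\|\mathbf z\|^2$. By the choice of $\mathbf w$, we have $\mathrm E[X(Y)]=0$. Hence $M\triangleq\mathrm E\big[[X(Y)]_-\big]=\frac12\mathrm E|X(Y)|$.

*Step 1: the gain from the penalty.* For $a\in\{1,1+\kappa\}$ we have $L_+\ge L-ax$. Therefore
$$L_+^*(\mathbf y)\le L^*(\mathbf y-a\mathbf g)+a\,\mathbf g^\top\mathbf w=L^*(\mathbf y)+aX(\mathbf y)+D_{\mathbf y}(a\mathbf g).$$
By convexity,
$$D_{\mathbf y}(a\mathbf g)\le D_{\mathbf y}(2\mathbf g)\le\tfrac12D_{\mathbf y}(\mathbf v)+\tfrac12D_{\mathbf y}(4\mathbf e)\le\tfrac12D_{\mathbf y}(\mathbf v)+4\|\mathbf e\|^2.$$
Choose $a=1+\kappa$ where $X(\mathbf y)<0$, and $a=1$ elsewhere. Using the same $\Sigma$ in the definition of $\Phi(L_+)$ gives
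$$\Phi(L_+)-\Phi(L)\le-\kappa M+\tfrac12\mathrm E[D_Y(\mathbf v)]+4\|\mathbf e\|^2.\tag{10}$$
This proves the lemma if $\mathbf v=\mathbf 0$, so assume $\mathbf v\ne\mathbf 0$.

*Step 2: reduction to one variable.* Put $\varepsilon^2=\mathbf v^\top\Sigma^{-1}\mathbf v$ and $U=-\mathbf v^\top\Sigma^{-1}Y/\varepsilon^2$. Then $U\sim N(0,\varepsilon^{-2})$, and $Y'=Y+U\mathbf v$ is independent of $U$. Define
$$\mathbf m(s)=\mathrm E[\nabla L^*(Y'-s\mathbf v)],\qquad b(s)=-\mathbf v^\top\mathbf m'(s),\qquad\bar X(s)=\mathbf g^\top(\mathbf w-\mathbf m(s)).$$
The map $\mathbf m$ is Lipschitz, so its derivative exists almost everywhere. By (9) and Jensen's inequality, $\|\mathbf m'\|^2\le b\le\|\mathbf v\|^2$. Consequently
$$\bar X'=\tfrac14b-\mathbf e^\top\mathbf m'\ge\tfrac14b-\|\mathbf e\|\sqrt b\ge\tfrac18b-2\|\mathbf e\|^2.\tag{11}$$
Since $\bar X(U)=\mathrm E[X(Y)\mid U]$, we have $\mathrm E|\bar X(U)|\le2M$. The function $a\mapsto\mathrm E[L^*(Y-a\mathbf v)]$ has second derivative $\mathrm E[b(U+a)]$. Thus
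$$\mathbf v^\top J\mathbf v=\mathrm E[b(U)],\qquad\mathrm E[D_Y(\mathbf v)]=\int_0^1(1-a)\,\mathrm E[b(U+a)]\,da.\tag{12}$$

Let $\tau=\kappa/36$, so that $\|\mathbf v\|\le\rho\tau/3$. By Cauchy–Schwarz and Lemma 3(iii),
$$\varepsilon^4\le\|\mathbf v\|^2\,\mathbf v^\top\Sigma^{-2}\mathbf v=\frac{\|\mathbf v\|^2}{\rho^4}\Big(\mathrm E[b(U)]+\frac{\|\mathbf v\|^2}n\Big).\tag{13}$$
In particular, $\varepsilon^4\le2\|\mathbf v\|^4/\rho^4\le\tau^4$. Put $R=\tau/\varepsilon^2\ge36$.

*Step 3: the central range.* Let $K=\mathrm E[b(U)\mathbf 1\{|U|\le R\}]$. Let $\chi$ equal $1$ on $[-R,R]$, vanish outside $[-2R,2R]$, and be linear in between. Gaussian integration by parts gives
$$\mathrm E[\chi(U)\bar X'(U)]=\mathrm E\big[(\varepsilon^2U\chi(U)-\chi'(U))\bar X(U)\big]\le\Big(2\tau+\frac{\varepsilon^2}\tau\Big)2M\le6\tau M.$$
Together with (11), this yields
$$K\le48\tau M+16\|\mathbf e\|^2.\tag{14}$$

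*Step 4: the tails.* Put $N=\|\mathbf v\|^2\varepsilon^4/\tau^4$. Markov's inequality for $U^4$ gives
$$\|\mathbf v\|^2\Pr(|U|>R)\le3N,\qquad\|\mathbf v\|^2\Pr(|U|>R/2)\le48N.$$
So $\mathrm E[b(U)]\le K+3N$. Substituting in (13) gives $81N\le K+3N+\|\mathbf v\|^2/n$, and hence $78N\le K+\|\mathbf v\|^2/n$.

For $a\in[0,1]$, the density of $U+a$ on $[-R,R]$ is at most $e^{\varepsilon^2R}=e^\tau\le2$ times that of $U$. Also $|U+a|>R$ implies $|U|>R/2$. Therefore
$$\mathrm E[b(U+a)]\le2K+48N\le3K+\|\mathbf v\|^2/n.$$
By (12) and (14),
$$\tfrac12\mathrm E[D_Y(\mathbf v)]\le\tfrac34K+\frac{\|\mathbf v\|^2}{4n}\le\kappa M+12\|\mathbf e\|^2+\frac{4\|\mathbf h\|^2}n.$$
Substituting in (10) completes the proof. ∎

**Lemma 5.** *If $\xi\sim\mathrm{Exp}(1)$, then*
$$\mathrm E\big[\Phi(L+\eta\xi\phi)+\eta\,\phi(\mathbf w(L+\eta\xi\phi))\big]\le\Phi(L).$$

*Proof.* Absorb $\eta$ into $\phi$. Put $L_s=L+s\phi$ and $\mathbf u_s(\mathbf y)=\nabla L_s^*(\mathbf y)$, and let $Y_s$ be the optimal Gaussian for $L_s$. For $r>0$, the definition of the conjugate and strong convexity give
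$$L_{s+r}^*(\mathbf y)\le L_s^*(\mathbf y)-r\phi(\mathbf u_{s+r}(\mathbf y)),\qquad\tfrac12\|\mathbf u_{s+r}(\mathbf y)-\mathbf u_s(\mathbf y)\|^2\le r\phi(\mathbf u_s(\mathbf y)).$$
Use the covariance of $Y_s$ in the definition of $\Phi(L_{s+r})$. Fatou's lemma, lower semi-continuity and Jensen's inequality then give
$$\limsup_{r\downarrow0}\frac{\Phi(L_{s+r})-\Phi(L_s)}r\le-\mathrm E[\phi(\mathbf u_s(Y_s))]\le-\phi(\mathbf w(L_s)).$$
The function $s\mapsto\Phi(L_s)$ is nonincreasing, so its increment is at most the integral of its derivative. Thus
$$\Phi(L_\xi)-\Phi(L)\le-\int_0^\xi\phi(\mathbf w(L_s))\,ds.$$
The integral has expectation $\int_0^\infty e^{-s}\phi(\mathbf w(L_s))\,ds=\mathrm E[\phi(\mathbf w(L_\xi))]$. All terms are integrable, because $\Phi(L_s)\ge-L(\mathbf u)-s\phi(\mathbf u)$ for any fixed $\mathbf u\in\Omega$. ∎

## C. Proof of Proposition 1

In round $t$, write $\eta\mathbf g_t=\mathbf h_t+\mathbf e_t$, where $\mathbf h_t$ is the restriction to the current head. Line 3 ensures that $\min(|H|,k)\le\ell$. Hence $\|\mathbf h_t\|\le\eta\gamma\sqrt\ell$, and Lemma 4 applies to line 7.

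Define the *overhead* of a stage as $\sum_t(16\|\mathbf e_t\|^2+4\|\mathbf h_t\|^2/n)$ plus all increases of $\Phi$ caused by changes of $(H,\rho)$.

**Lemma 6.** *On every run of Algorithm 1, with any $\phi$, the overhead is at most $C_0\eta^2W$.*

*Proof.* The counters never decrease, so the level $\ell$ never decreases. Let $\ell_*$ be the last level used, and let $z_i$ denote the final counters. Put
$$Z=\sum_i\min\{z_i,\ell_*\},\qquad\bar W=\sum_i\min\{z_i,i,k\}=\kappa^2W/\gamma^2.$$

We first show that $Z\le6\bar W$. This is clear if $\ell_*=1$. Otherwise put $j=\ell_*/2$. By line 3, $j<k$ and more than $j$ counters exceed $j$. Hence $Z\ge j^2$ and $\bar W\ge1+\dots+j\ge j^2/2$. Separating the indices $i\le j$ from the rest gives $Z\le2j^2+2\bar W\le6\bar W$.

While the level is fixed, the head only grows. By Lemma 3(ii), entering level $\ell$ and all later additions at that level together raise $\Phi$ by at most $\frac32\rho^2|H_\ell|$. Here $H_\ell$ is the last head used at that level. We have $\ell_*|H_{\ell_*}|\le Z$, and $|H_\ell|\le\ell$ at earlier levels. The earlier levels are distinct powers of two not exceeding $j$, so $\sum_\ell\ell|H_\ell|\le3Z$. In units of $\eta^2\gamma^2/\kappa^2$, these increases total at most $\frac92\cdot432^2Z$.

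A feature is outside the head only when its counter is at most $\ell_*$. A counter grows by at most $1$ per round. In the same units, therefore,
$$\sum_t\|\mathbf e_t\|^2\le\sum_i\min\{z_i,\ell_*+1\}\le2Z,\qquad\|\mathbf h_t\|^2\le\sum_i\min\{z_i,1\}\le Z.$$
The overhead is thus at most $6(\frac92\cdot432^2+36)\eta^2W\le C_0\eta^2W$. ∎

*Proof of Proposition 1.* Initially the head is empty and $\Phi=0$. By Lemmas 4 and 6, the final potential is at most $C_0\eta^2W$. The final model is
$$L(\mathbf u)=\tfrac12\|\mathbf u-\mathbf w_0\|^2-\eta\sum_t\big(x_t(\mathbf u)-\kappa[x_t(\mathbf u)]_-\big).$$
Lemma 3(i) gives $L(\mathbf u)+\Phi\ge0$, which proves the claim. ∎

## D. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The summand for feature $i$ in $B^2$ is at least $\gamma^2p_i^2$. Hence $\|\mathrm E[\mathbf g(\mathbf w)]\|\le\gamma\|\mathbf p\|\le B$, and $f$ is $B$-Lipschitz on $\Omega$. Since $\phi(\mathbf w^\circ)=0\le\phi$, we have $F(\mathbf w^\circ)-F_*\le B\,\mathrm{dist}(\mathbf w^\circ,\Omega_*)$. Combining this with (2) gives
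$$F(\mathbf w^\circ)-F_*\le2B^2/\lambda.\tag{15}$$

Consider a stage of length $n\le T$, and condition on all earlier stages. Let $\mathbf u$ be the optimal point closest to the starting point $\mathbf w_0$, and put $r_0=\|\mathbf w_0-\mathbf u\|$. We follow the quantity $P=L(\mathbf u)+\Phi(L)$. It starts at $r_0^2/2$. By Lemma 3(i), it is always nonnegative, and it is at least $\frac12\|\mathbf w_t-\mathbf u\|^2$ at the $t$-th query. Three facts control its changes.

First, Jensen's inequality and Assumption 1(a,b) give $\mathrm E[W]\le B^2$. The expected overhead is therefore at most $C_0\eta^2B^2$.

Second, by Lemma 5, line 5 raises $P$ in expectation by at most $\eta\,\mathrm E[\phi(\mathbf u)-\phi(\mathbf w_t)]$.

Third, apart from overhead, line 7 lowers $P$ by at least $\eta(x_t(\mathbf u)-\kappa[x_t(\mathbf u)]_-)$. Dropping the entries in $\mathcal D$ changes the inner product $x_t(\mathbf u)$. The conditional mean absolute change is at most
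$$\gamma\sum_{i\in\mathcal D}p_i|w_{t,i}-u_i|\le\frac BT\|\mathbf w_t-\mathbf u\|.$$
The map $x\mapsto x-\kappa[x]_-$ is 2-Lipschitz, and $\kappa\zeta\le B/T$. So, conditionally on the history up to the query, Assumption 1(c) gives
$$\mathrm E\big[x_t(\mathbf u)-\kappa[x_t(\mathbf u)]_-\big]\ge f(\mathbf w_t)-f(\mathbf u)-\frac{3B}T\|\mathbf w_t-\mathbf u\|.$$

Let $r^2=\max_{t\le n}\mathrm E\|\mathbf w_t-\mathbf u\|^2$. Between queries $t$ and $t+1$, the quantity $P$ grows by at most a deterministic multiple of $1+\|\mathbf w_t-\mathbf u\|+\xi_{t+1}$. By induction, $P$ is integrable and $r$ is finite. Summing the changes up to the $t$-th query gives
$$\tfrac12\mathrm E\|\mathbf w_t-\mathbf u\|^2+\eta\sum_{s<t}\mathrm E[F(\mathbf w_s)-F_*]\le\tfrac12r_0^2+C_0\eta^2B^2+3\eta Br+\eta\,\mathrm E[\phi(\mathbf u)-\phi(\mathbf w_t)].$$
By optimality of $\mathbf u$, we have $\phi(\mathbf u)-\phi(\mathbf w_t)\le f(\mathbf w_t)-f(\mathbf u)\le B\|\mathbf w_t-\mathbf u\|$. Maximizing over $t$ and using $4\eta Br\le r^2/4+16\eta^2B^2$ yields
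$$r^2\le2r_0^2+4(C_0+16)\eta^2B^2.$$
Now sum the changes over the whole stage, and use $3\eta Br\le r^2/4+9\eta^2B^2$:
$$\eta\sum_{t\le n}\mathrm E[F(\mathbf w_t)-F_*]\le\tfrac12r_0^2+C_0\eta^2B^2+3\eta Br\le r_0^2+3C_0\eta^2B^2.$$
Substitute $\eta=16/(\lambda n)$ and apply (2) and convexity. The output of the stage has expected error at most
$$\frac{F(\mathbf w_0)-F_*}8+\frac{48C_0B^2}{\lambda n^2}.$$

Let $j_*$ be the index of the last stage. The algorithm makes $2^{j_*+1}-1\le T$ queries, and $2^{j_*}>T/4$. Iterating the last bound from (15) gives
$$\mathrm E[F(\widehat{\mathbf w})-F_*]\le\frac{2B^2}{8^{j_*+1}\lambda}+\frac{48C_0B^2}\lambda\sum_{j=0}^{j_*}8^{j-j_*}4^{-j}\le\frac{16(1+96C_0)B^2}{\lambda T^2}.$$
Finally, for $\mathcal D=\{i:Tp_i<1\}$ we have $B^2=\kappa^2\zeta^2T^2+\gamma^2V_\kappa$. ∎

*Proof of Corollary 1.* Put $y=\kappa^2T$. For $1\le y\le T$,
$$\sum_{i\le y^{1/\beta}}\min\{yi^{-\beta},i,k\}\le\kappa^2V_\kappa\le\sum_{i\le d}\min\{yi^{-\beta},i,k\}.\tag{16}$$
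If $k=d$, splitting at $i=y^{1/(\beta+1)}$ shows that both sums have order $y^{2/(\beta+1)}$. If $k$ is fixed, splitting at $i=y^{1/\beta}$ shows that both have order $y^{1/\beta}$. In either case the order is $y^{1-s}$. The expression minimized in (3) is therefore of order
$$\frac{\gamma^2}T\Big(\frac{\zeta^2}{\gamma^2}\,y+y^{-s}\Big).$$
For $y<1$, the first feature alone gives $V_\kappa\ge T$. Such values improve on $y=1$ by at most a constant factor. On $[1,T]$, the minimum is attained up to constants at $y=\min\{T,(\gamma/\zeta)^{2/(1+s)}\}$, which gives the stated rate.

For $\zeta=0$, $\kappa=1$ and $\mathcal D=\emptyset$, the right side of (16) equals $B^2/\gamma^2$. This proves the last claim. ∎

## E. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* The minimizer is $\mathbf e_1$. On the unit ball, $\frac12\|\mathbf w-\mathbf e_1\|^2\le1-w_1$, so (2) holds with $\lambda=1$. All gradients have second coordinate zero.

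Suppose a stage starts at a point whose second coordinate is $v>0$. By the optimality conditions for the update, each iterate has second coordinate $v/(1+\mu)$ for some multiplier $\mu\ge0$. So the iterates and their average have positive second coordinate. By induction over the stages, no iterate equals $\mathbf e_1$, and every gradient is $-\mathbf e_1$.

The maximum in (4) is at least the geometric mean of its two terms. Thus (4) requires $t\ge2\sqrt{2t/\epsilon_j}$, that is, $t\ge8/\epsilon_j$. In the last stage, $\epsilon_j\le\epsilon$. ∎

*Proof of Proposition 3.* Use the constrained version of (5) with one vector $\mathbf a=\gamma(1,\dots,1)$, bias $\delta=1$ and probability $q=\sqrt{8\lambda\epsilon/(d\gamma^2)}\le1/12$. For $\sigma=\pm1$, the error at $\mathbf w$ is $q(c-\sigma\mathbf a^\top\mathbf w)$, where $qc=8\epsilon$. The two errors sum to $16\epsilon$ at every point. The query threshold in the statement equals $1/(2q)$.

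Run the algorithm on both problems with the same internal randomness and the same pattern of empty examples. With probability at least $1/2$, the first $\lfloor1/(2q)\rfloor$ examples are empty. This event is independent of the internal randomness. So with probability at least $1/4$, both runs return the same point. The two expected errors then sum to at least $4\epsilon$.

With $\epsilon_0=8\epsilon$, SADAGRAD has three stages. If all gradients are zero, stage $j$ lasts $\lceil4\gamma/(\theta\sqrt{\lambda\epsilon_j})\rceil$ iterations by (4). For $\theta\ge104/\sqrt d$, the total is at most
$$3+\frac{9\gamma}{\theta\sqrt{\lambda\epsilon}}\le3+\frac{26}{q\theta\sqrt d}\le\frac1{4q}+\frac1{4q}=\frac1{2q}.\qquad∎$$
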